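\documentclass{amsart}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theor}{Theorem}[section]
\newtheorem{assump}[theor]{Assumption}
\newtheorem{lemma}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\newtheorem{cor}[theor]{Corollary}
\newtheorem{defi}[theor]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theor]{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\dd}{{\rm d}}
\newcommand{\rmp}{\mathrm{p}}
\newcommand{\sfs}{\mathsf{s}}
\newcommand{\bs}{\bar{\mathsf{s}}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\Gs}{\mathsf{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Eocc}{\mathcal E_{\rm occ}}
\newcommand{\step}[1]{\medskip\noindent\underline{#1.\,}}

\title{Denoising Distances at the Hellinger Threshold}
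\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Huang, Jiradilok and Mossel extract large clusters of radius $O(r)$ from noisy pairwise observations of $n$ points in a metric measure space when $\sfs n\phi(r)r^2\gtrsim\log n$, where $\phi(r)$ bounds the mass of $r$-balls from below and $\sfs$ is the sparsity. They assume a locally bi-Lipschitz link and subgaussian noise. We remove both assumptions and replace $\sfs r^2$ by the squared Hellinger distance between the laws of an observation at distances $0$ and $r$. For every model with monotone likelihood ratio and a mild growth condition, the new condition is necessary and sufficient up to constants, and it is attained by one algorithm that sees only the ranks of the data. We deduce minimax rates for distance recovery. These are polynomially better than the earlier rate for some models that were already covered, and they answer a question about H\"older links.
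\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Distances seen through a channel.}
Let $X_1,\dots,X_n$ be hidden independent samples from an unknown metric probability space $(M,\dd,\mu)$. For each pair of vertices we see one random entry $Z_{u,v}$, whose law $P_t$ depends only on $t=\dd(X_u,X_v)$. We call the family $(P_t)_{t\ge0}$ the \emph{channel}. The task is to group the vertices into large clusters of small diameter, and then to estimate all distances. The only geometric assumption is lower $\phi$-regularity: $\mu(B(x,r))\ge\phi(r)$ for all $x$.

\step{The known threshold}
Huang, Jiradilok and Mossel \cite{HJM} consider entries that are erased with probability $1-\sfs$ and are otherwise subgaussian with mean $\rmp(t)$. The link $\rmp$ is bounded, monotone, and bi-Lipschitz near zero. Their main theorem \cite[Theorem 9.4]{HJM} puts every vertex in a cluster of radius $O(r)$ and size at least $\phi(r)n/13$, provided that
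\begin{equation}\label{eq:old}
\sfs n\phi(r)r^2\ge C\log n .
\end{equation}
They show that \eqref{eq:old} is necessary for one Bernoulli channel, and they ask what happens for H\"older links.

\step{Information in one entry}
The factor $\sfs r^2$ measures how far the \emph{mean} of an entry moves between distances $0$ and $r$. We show that the threshold depends on how far its \emph{law} moves, in the Hellinger distance
\[
H^2(P,Q)=\int\bigl(\sqrt{dP}-\sqrt{dQ}\bigr)^2 .
\]
In the model of \cite{HJM}, Cauchy--Schwarz gives $H^2(P_0,P_r)\gtrsim\sfs r^2$, and the left side can be much larger.

\subsection*{Examples}
We orient the data so that large entries indicate short distances. Noisy distances are therefore negated first.

\step{Soft random geometric graphs}
Here $P_t$ is Bernoulli with mean $\sfs\rmp(t)$. For non-increasing $\rmp$ this family has monotone likelihood ratio (MLR). If $\sfs=1$ and $\rmp(t)=e^{-t}$, then $H^2(P_0,P_r)\asymp r$, which is much larger than $r^2$. The Gaussian kernel $\rmp(t)=\frac12e^{-t^2}$ is not bi-Lipschitz at zero, and has $H^2(P_0,P_r)\asymp\sfs r^4$.

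\step{Additive noise}
Let $Z=t^\alpha+\xi$. This is an MLR family whenever $\xi$ has a log-concave density. Gaussian noise gives $H^2(P_0,P_r)\asymp r^{2\alpha}$, while uniform or exponential noise gives $r^\alpha$. Cauchy noise has neither MLR nor a mean, but our rank algorithm is optimal for it as well.

\subsection*{Results}
In place of the bi-Lipschitz assumption we use a one-sided growth condition on the signal $h(t)$ at distance $t$: for some $\kappa\ge2$ and $r_0>0$,
\begin{equation}\label{eq:growth}
h(\kappa t)\ge2h(t)\qquad(0<t\le r_0).
\end{equation}
This holds if $h$ is comparable to any positive power of $t$ near zero. It does not require continuity.

\begin{theor}[Informal statement of Theorem \ref{thm:main} and Corollary \ref{cor:growth}]\label{thm:intro}
Suppose that the channel has MLR and that $h(t)=H(P_0,P_t)$ satisfies \eqref{eq:growth}. If $r\le c_\kappa r_0$ and
\begin{equation}\label{eq:new}
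n\,\phi(r)\,h(r)^2\ge C_0\log n ,
\end{equation}
then with probability at least $1-n^{-3}$ a randomized algorithm partitions the vertices into clusters of size at least $\phi(r)n/4$ and diameter at most $C_\kappa r$. The constant $C_0$ is universal. The algorithm uses only the number $\phi(r)$ and the relative order of the observed entries.

The same conclusion holds for subgaussian noise and any bounded monotone link, without MLR, if $h(t)$ is taken proportional to $\sqrt{\sfs}\,(\rmp(0)-\rmp(t))$ and averages are used in place of ranks.
\end{theor}

The second part contains the main theorem of \cite{HJM}, including its running time (Corollary \ref{cor:HJM}). Theorem \ref{thm:main} needs growth at only two pairs of scales. It also covers known channels with no monotonicity at all.

Once the channel is known, clusters give distances, and we obtain the minimax rate.

\begin{cor}[Minimax distance recovery]\label{cor:minimax}
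Fix $d,a,b>0$ and a known MLR channel. Suppose that for small $u$ we have $H^2(P_0,P_u)\asymp u^a$, and that $H^2(P_t,P_{t+u})\gtrsim u^b$ for all $t\in[0,1-u]$, with the order $u^b$ attained at some $t=t(u)\in[u,1-u]$. Over all spaces of diameter at most $1$ with $\mu(B(x,r))\ge r^d/2$ for $r\le1$, the optimal value of $\max_{u,v}|\widehat d(u,v)-\dd(X_u,X_v)|$ has order
\[
r_n=\max\Bigl\{\Bigl(\frac{\log n}{n}\Bigr)^{\frac1{d+a}},\ \Bigl(\frac{\log n}{n^2}\Bigr)^{\frac1{2d+b}}\Bigr\}.
\]
That is, for large $n$ some estimator has error at most $Cr_n$ with probability at least $1-2n^{-3}$ on every such space. Every estimator has error at least $cr_n$ with probability at least $1/40$ on some such space.
\end{cor}

\begin{center}
\small
\begin{tabular}{@{}lccll@{}}
\toprule
Entry at distance $t$ & $a$ & $b$ & Optimal error & Guarantee in \cite{HJM}\\
\midrule
$t+{}$uniform & $1$ & $1$ & $(\log n/n)^{1/(d+1)}$ & $(\log n/n)^{1/(d+2)}$\\
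edge with probability $e^{-t}$ & $1$ & $2$ & $(\log n/n)^{1/(d+1)}$ & $(\log n/n)^{1/(d+2)}$\\
edge with probability $\frac12e^{-t^2}$ & $4$ & $4$ & $(\log n/n)^{1/(d+4)}$ & none\\
$t^\alpha+{}$Gaussian, $\alpha\ge\frac12$ & $2\alpha$ & $2\max\{1,\alpha\}$ & $(\log n/n)^{1/(d+2\alpha)}$ & only for $\alpha=1$\\
$t^\alpha+{}$Gaussian, $\alpha<\frac12$ & $2\alpha$ & $2$ & $(\log n/n^2)^{1/(2d+2)}$ & none\\
$t+{}$Cauchy (Remark \ref{rem:cauchy}) & $2$ & $2$ & $(\log n/n)^{1/(d+2)}$ & none\\
\bottomrule
\end{tabular}
\end{center}

\begin{rem}[H\"older links]
The third open question of \cite{HJM} proposes the condition $|\rmp(t)-\rmp(t')|\asymp|t-t'|^\alpha$. For $\alpha<1$ no monotone function satisfies it for all $t,t'$ in an interval, as one sees by subdividing the interval. We therefore impose it only at $t'=0$, and allow every $\alpha>0$. The threshold for cluster extraction is then $\sfs n\phi(r)r^{2\alpha}\asymp\log n$. The table shows that distance recovery has a second transition, at $\alpha=1/2$.
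\end{rem}

\subsection*{Running time.}
In the model of \cite{HJM}, with $\varphi=\phi(r)$, our algorithm takes time
\begin{equation}\label{eq:timeHJM}
\exp\Bigl(\frac{C}{\sfs r^2}\log\frac e\varphi\,\log\frac{e}{r\varphi}\Bigr)\log^2n+\Bigl(\frac{e}{\sfs r\varphi}\Bigr)^{C}n\log n .
\end{equation}
The exponential factor no longer multiplies $n$, and there are at most $4/\varphi$ clusters. The search is still exhaustive, so we do not claim polynomial time at high accuracy.

\subsection*{Information-theoretic bounds.}
Condition \eqref{eq:new}, with $h(r)=H(P_0,P_r)$, is necessary for each individual channel.

\begin{theor}[Lower bounds]\label{thm:lower}
Let the channel be arbitrary and known, let $n$ be large, and let $r>0$ and $2\log n/n\le\varphi\le1/2$.
\begin{enumerate}
\item[(a)] Suppose $n\varphi H^2(P_0,P_r)\le\frac1{200}\log n$. There is a finite space of diameter $r$ on which any algorithm fails, with probability $1-o(1)$, to name for each vertex another vertex at distance less than $r$. On this space any distance estimator has error at least $r/2$ with probability $1-o(1)$.
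\item[(b)] Suppose $(n\varphi)^2H^2(P_t,P_{t+r})\le\frac1{200}\log(1/\varphi)$ for some $t\ge r$. For any distance estimator there is a finite space of diameter at most $t+r$ on which its error is at least $r/2$ with probability at least $1/40$.
\end{enumerate}
These spaces are lower $\phi$-regular at all scales for every nondecreasing $\phi\le1/2$ with $\phi(r)=\varphi$.
\end{theor}

Proposition \ref{prop:onegap} shows that Theorem \ref{thm:intro} becomes false if \eqref{eq:growth} is dropped.

\subsection*{Related work}
The closest work is \cite{HJM}. From it we take the problem, the exhaustive search on a small working sample, the use of fresh vertex blocks, the calibration at distance zero by a densest subset, and the equilateral space in Theorem \ref{thm:lower}(a). Distance denoising on manifolds and geodesic spaces is studied in \cite{HJM24,HJM25,FMR,HJMvol}, with bi-Lipschitz links and subgaussian entries. The additional geometry permits polynomial time and, in \cite{HJMvol}, the rate $n^{-2/(d+5)}$ up to logarithms. The gain from averaging between two clusters, which underlies the second term of $r_n$, is noted in \cite{HJMvol}.

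For weighted stochastic block models, the R\'enyi divergence of order $1/2$ is known to govern recovery \cite{JL,XJL}. Those models have one law inside blocks and one between blocks. Here there is a continuum of laws, and the clusters need not be separated from one another.

Our selection step is the private set cover algorithm of Gupta, Ligett, McSherry, Roth and Talwar \cite{GLMRT}, which iterates the exponential mechanism of \cite{MT}. The comparison \eqref{eq:compare} is adapted from their privacy proof. The idea that such stability prevents overfitting comes from adaptive data analysis \cite{DFHPRR}. The variational formula for the Hellinger distance that we use appears in \cite{Baraud}, and its semigroup form in \cite{LS}. Tests between convex sets of laws go back to Le Cam and Birg\'e; see \cite{LeCam}.

\subsection*{Proof ideas}
\subsubsection*{Ingredient 1: a one-sided Hellinger distance}
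The Hellinger distance between a continuous law and its empirical law is always maximal. We restrict its variational formula to monotone test functions. The resulting \emph{gauge} depends only on ranks, satisfies the triangle inequality, and equals $H$ along an MLR family. Moreover, $O(\eps^{-2}\log(e/\eps))$ entries estimate a law to accuracy $\eps$ in the gauge. We use it to estimate $P_0$, and then to test whether a vertex is close to a given set.

\subsubsection*{Ingredient 2: selection without overfitting}
Each vertex is tested against exponentially many candidate sets, so it passes many tests by accident. A candidate chosen to maximize the number of passes can therefore collect distant vertices. The algorithm of \cite{HJM} removes outliers by several rounds of refinement that rely on the Lipschitz bounds. We instead \emph{sample} a candidate, with weight exponential in its number of passes. This choice is nearly optimal, and it depends so little on any one vertex that almost no accidental pass is selected. The argument uses nothing about the channel beyond the error rates of the test.

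\subsubsection*{Algorithm outline}
One small block of vertices is used to estimate $P_0$. Two more are used to sample nearly pure groups, at least one near every vertex. Every vertex is then tested against these few groups on unused entries.

\subsection*{Open questions}
\begin{enumerate}
\item What is the threshold for channels that violate \eqref{eq:growth}, such as $\rmp(0)-\rmp(t)=1/\log(1/t)$ with Gaussian noise?
\item For a general channel, under what condition can clusters be extracted in polynomial time?
\end{enumerate}

\section{Observation model and standing assumptions}

We write $Pf=\int f\,dP$. Balls are open. The letters $C,c$ denote positive constants, which are universal unless stated otherwise.

\begin{defi}[Observation model]
Let $(M,\dd,\mu)$ be a separable metric probability space, and let $(P_t)_{t\ge0}$ be a Markov kernel into a measurable space $\mathcal Z$. Let $\bfV=\{1,\dots,n\}$ with $n\ge2$, and let $(X_v)_{v\in\bfV}$ be i.i.d.\ with law $\mu$. Given these points, the entries $Z_{u,v}=Z_{v,u}$, $u<v$, are independent with laws $P_{\dd(X_u,X_v)}$. The distance between two vertices means the distance between their latent points.
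\end{defi}

\begin{assump}[Mass at one scale]\label{as:mass}
For some $r>0$ and $\varphi\in(0,1]$, we have $\mu(B(x,r))\ge\varphi$ for all $x\in M$.
\end{assump}

\begin{assump}[The channel]\label{as:channel}
One of the following holds.
\begin{itemize}
\item[(R)] \emph{Rank setting.} $\mathcal Z=\R\cup\{*\}$, where $*$ marks a missing entry, and functions on $\R$ are extended by $f(*)=0$. The map $t\mapsto P_tf$ is non-increasing for every bounded nondecreasing $f:\R\to\R$. The algorithm knows nothing else about the channel.
\item[(M)] \emph{Mean setting.} $P_t$ is the law of the product of a Bernoulli$(\sfs)$ variable and an independent variable $\rmp(t)+\xi_t$. Here $\xi_t$ is centered and $\sigma$-subgaussian, and $\rmp$ is non-increasing with $|\rmp|\le\sigma$. The algorithm knows only $\sfs$ and $\sigma$.
\item[(K)] \emph{Known channel.} The laws $P_t$ are known and are dominated by a $\sigma$-finite measure $\nu$. They are otherwise arbitrary.
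\end{itemize}
We put $\bs=\sfs$ in {\rm(M)}, and $\bs=1$ in {\rm(R)} and {\rm(K)}.
\end{assump}

In (R), taking $f=\pm1$ shows that $P_t(\{*\})$ does not depend on $t$. We say that a channel in (R) has \emph{MLR} if, for all $t<u$, the ratio of the densities of $P_t$ and $P_u$ agrees $(P_t+P_u)$-almost everywhere on $\R$ with a nondecreasing function into $[0,\infty]$.

\section{Gauges, events, and concentration}

The proofs of Lemmas \ref{lem:conc} and \ref{lem:occ} are in Appendix \ref{app:prob}.

\subsection{The gauge}
The quantity $\g(P,Q)$ below measures how much closer a pair with law $P$ looks than a pair with law $Q$.

\begin{defi}[Gauge]
In {\rm(R)}, let $\Xi$ be the set of bounded nondecreasing $\xi:\R\to\R$ with $\inf\xi>-1$, and put
\[
\g(P,Q)^2=\sup_{\xi\in\Xi}\Bigl\{P\frac{\xi}{1+\xi}-Q\xi\Bigr\}.
\]
Write $Q\preceq P$ if $Qf\le Pf$ for all bounded nondecreasing $f$. In {\rm(M)}, let $Pz$ denote the mean of $P$, put
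\[
\g(P,Q)=\frac{(Pz-Qz)_+}{\sigma\sqrt\sfs},
\]
and write $Q\preceq P$ if $Qz\le Pz$. In both settings let
\[
\Gs(P,Q)=\max\{\g(P,Q),\g(Q,P)\},\qquad h(t)=\g(P_0,P_t).
\]
\end{defi}

Thus $h(t)=\sqrt\sfs\,(\rmp(0)-\rmp(t))/\sigma$ in (M).

\begin{lemma}[Properties of the gauge]\label{lem:gauge}
In {\rm(R)} and {\rm(M)} the following hold.
\begin{enumerate}
\item[(a)] $\g(P,P')\le\g(P,Q)+\g(Q,P')$, and $\g(P,Q)^2$ is convex in $Q$.
\item[(b)] If $Q\preceq Q'$, then $\g(Q,Q')=0$ and $\g(P,Q')\le\g(P,Q)$.
\item[(c)] $\g(P,\frac12(P+Q))\ge\frac16\g(P,Q)$.
\item[(d)] The function $h$ is nondecreasing and at most $2\sqrt{\bs}$. In {\rm(R)} we have $\g\le H$, and MLR implies $\g(P_t,P_u)=H(P_t,P_u)$ for $t\le u$.
\end{enumerate}
\end{lemma}

\begin{proof}
All claims are immediate in (M), so consider (R).

(a) Convexity holds because $\g^2$ is a supremum of affine functions. Let $\xi\in\Xi$, let $a,b>0$ with $a+b=1$, and put $\zeta=\xi/(1+b\xi)$. Both $b\xi$ and $a\zeta$ lie in $\Xi$, since $1+a\zeta=(1+\xi)/(1+b\xi)$. Using them as test functions gives
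\[
a\Bigl(P\frac\xi{1+\xi}-Q\zeta\Bigr)\le\g(P,Q)^2,\qquad b\,(Q\zeta-P'\xi)\le\g(Q,P')^2 .
\]
Hence $\g(P,P')^2\le\g(P,Q)^2/a+\g(Q,P')^2/b$. Now take the infimum over $a$.

(b) The first claim follows from $\xi/(1+\xi)\le\xi$, and the second then follows from (a).

(c) Let $\mathcal F$ be the set of nondecreasing $f:\R\to[-1,1]$. If $\xi\in\Xi$, then $f=\xi/(2+\xi)$ lies in $\mathcal F$, and
\[
\frac\xi{1+\xi}=\frac{2f}{1+f}\le2f-f^2,\qquad \xi=\frac{2f}{1-f}\ge2f+f^2 .
\]
Therefore
\begin{equation}\label{eq:quad}
\g(P,Q)^2\le\sup_{f\in\mathcal F}\{2(P-Q)f-(P+Q)f^2\}.
\end{equation}
Conversely, given $f\in\mathcal F$, take $\xi=f/8$. Since $\xi/(1+\xi)\ge\xi-2\xi^2$,
\[
\g\bigl(P,\tfrac12(P+Q)\bigr)^2\ge\tfrac1{32}\{2(P-Q)f-Pf^2\}.
\]
Together with \eqref{eq:quad} this proves (c).

(d) Let $p,q$ be densities of $P,Q$. With $y=1+\xi$, the integrand in the definition of $\g^2$ is $p(1-1/y)+q(1-y)$. It is concave in $y$ and vanishes at $y=1$. Its supremum is $(\sqrt p-\sqrt q)^2$, approached as $y\to\sqrt{p/q}$. So $\g\le H\le\sqrt2$. Under MLR we may take for $y$ the truncation of $\sqrt{p/q}$ to $[1/l,l]$, and monotone convergence as $l\to\infty$ gives $\g=H$. Finally, $h$ is nondecreasing by (b).
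\end{proof}

\subsection{Samples}
A \emph{sample} of size $j$ with distances $t_1,\dots,t_j$ is a family of independent variables $Z_i\sim P_{t_i}$. We denote its empirical law by $\widehat P$, and its mean law by $\overline P=\frac1j\sum_iP_{t_i}$. Given the latent points, the entries on any fixed set of pairs form a sample.

\begin{lemma}[Concentration in the gauge]\label{lem:conc}
There are universal constants $C_1\ge1$ and $c_1\in(0,1/48]$ with the following property in {\rm(R)} and {\rm(M)}. If $0<\eta\le\sqrt{\bs}$ and $j\eta^2\ge C_1\log(16\bs/\eta^2)$, then every sample of size $j$ satisfies
\[
\Prob\bigl(\Gs(\widehat P,\overline P)>\eta\bigr)\le e^{-c_1j\eta^2}.
\]
\end{lemma}

\subsection{Working sizes and the occupancy event}
The algorithm has a parameter $\eps$. From here to the end of Section \ref{sec:main} we assume
\begin{equation}\label{eq:eps}
0<\eps\le\sqrt{\bs},\qquad n\varphi\eps^2\ge C_0\log n .
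\end{equation}
Set
\[
\delta=\frac{\eps^2}{16\bs},\quad L=\log\frac1{\delta\varphi},\quad k=\Bigl\lceil\frac{C_2L}{\eps^2}\Bigr\rceil,\quad J=\Bigl\lceil\frac{\log n}{L}\Bigr\rceil,\quad m=Jk,\quad q=10^{-7}\delta\varphi^3 .
\]
We choose the universal constant $C_2$ large in terms of $C_1$ and $c_1$, and then $C_0$ large in terms of $C_2$. By \eqref{eq:eps}, $n$ is large and $1\le L\le\log n$, so $C_2\log n\le m\eps^2\le4C_2\log n$. Since $\delta\le1/16$, these choices give
\begin{equation}\label{eq:sizes}
e^{-c_1k\eps^2}\le q,\qquad e^{-c_1m\eps^2}\le n^{-7},\qquad \delta m\ge\log n,\qquad 16\log n\le m\le\frac{\varphi n}{204}.
\end{equation}
They also make Lemma \ref{lem:conc} applicable with $\eta=\eps$ for every $j\ge k$.

Fix disjoint blocks $V_0,V_1,V_2\subseteq\bfV$, each a disjoint union of $J$ \emph{cells} of $\lceil16k/\varphi\rceil$ vertices. Let $V_3$ consist of the remaining vertices. Then $16m/\varphi\le|V_i|\le17m/\varphi$ for $i\le2$, and $|V_3|\ge3n/4$. A cell has at most $(17e/\varphi)^k\le(47/\varphi)^k$ subsets of size $k$.

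\begin{lemma}[Occupancy]\label{lem:occ}
Let $\Eocc$ be the event that every ball $B(X_v,r)$, $v\in\bfV$, contains at least $8m$ vertices of $V_1$, at least $8m$ vertices of $V_2$, and at least $\varphi n/4$ vertices of $V_3$. Then $\Prob(\Eocc)\ge1-n^{-8}$.
\end{lemma}

\section{Separating statistics}

The later sections use the channel only through the following property.

\begin{defi}[Separation]
Let $T$ be a real statistic of $j$ entries, and let $0\le\rho<R$. We say that $T$ \emph{separates $\rho$ from $R$ at level $\tau$ with error $\beta$} if, for every sample of size $j$:
\begin{itemize}
\item[(near)] if at most $\delta j$ of the distances exceed $\rho$, then $\Prob(T>\tau)\le\beta$;
\item[(far)] if at least $j/2$ of the distances are $R$ or more, then $\Prob(T\le\tau)\le\beta$.
\end{itemize}
\end{defi}

We construct such statistics under the following hypothesis on two scales.

\begin{defi}[Resolved pair]
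Let $0\le\rho<R$. In {\rm(R)} and {\rm(M)}, the pair $(\rho,R)$ is \emph{$\eps$-resolved} if
\[
h(R)\ge200\,(h(\rho)+\eps).
\]
In {\rm(K)}, it is \emph{$\eps$-resolved} if $H(P,Q)\ge\eps$ whenever $P$ is a finite mixture of laws $P_t$ with $t\le\rho$, and $Q$ is a finite mixture of laws $P_t$ that gives weight at least $1/2$ to $t\ge R$.
\end{defi}

\subsection{Unknown channel}

\begin{lemma}[Estimating $P_0$]\label{lem:ref}
In {\rm(R)} and {\rm(M)}, one can compute from the entries inside $V_0$ a law $\widehat Q$ with at most $k^2$ atoms such that, with probability at least $1-n^{-8}$,
\begin{equation}\label{eq:ref}
\Gs(\widehat Q,P_0)\le9\,(h(2r)+\eps).
\end{equation}
\end{lemma}

\begin{proof}
Put $\gamma=h(2r)+\eps$.

\step{One cell}
Fix a cell of $V_0$. For a $k$-subset $U$ of it, let $\widehat P_U$ and $\overline P_U$ be the empirical and mean laws of the $\binom k2\ge k^2/4$ entries inside $U$. Choose $\widehat U$ to minimize $\max_{U'}\g(\widehat P_{U'},\widehat P_U)$, where $U$ and $U'$ range over the $k$-subsets of the cell.

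Fix any $x\in M$. By Chernoff's inequality, with probability at least $1-e^{-2k}$ some $k$-subset $U^*$ lies in $B(x,r)$. By Lemma \ref{lem:conc}, we have $\Gs(\widehat P_U,\overline P_U)\le\eps$ for all $U$, except with probability
\[
(47/\varphi)^ke^{-c_1k^2\eps^2/4}\le e^{-2k},
\]
where we used that $C_2$ is large. Suppose both events hold. Since $\overline P_U\preceq P_0$ and $P_{2r}\preceq\overline P_{U^*}$, Lemma \ref{lem:gauge} gives
\[
\g(\widehat P_U,P_0)\le\eps\quad\text{for all }U,\qquad \g(P_0,\widehat P_{U^*})\le\gamma .
\]
So the objective is at most $2\gamma$ at $U^*$, and hence $\g(\widehat P_{U^*},\widehat P_{\widehat U})\le2\gamma$. It follows that $\Gs(\widehat P_{\widehat U},P_0)\le3\gamma$.

\step{Combining the cells}
We use the standard median trick in the pseudometric $\Gs$. The $J$ cells give independent estimates. More than half of them are within $3\gamma$ of $P_0$, except with probability $2^J(2e^{-2k})^{J/2}\le e^{-m/2}\le n^{-8}$. Let $\widehat Q$ be the estimate that minimizes the radius of a closed ball about it containing more than half of the estimates. This radius is at most $6\gamma$, and the ball contains an estimate within $3\gamma$ of $P_0$.
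\end{proof}

Let $\mathcal T=\{2^l\eps:l=0,1,\dots\}\cap[0,2\sqrt{\bs}]$. Note that $|\mathcal T|\le L$.

\begin{lemma}[Separation by the gauge]\label{lem:sepgauge}
Let $\widehat Q$ be a fixed law satisfying \eqref{eq:ref}. Let $\rho\ge2r$, let $(\rho,R)$ be $\eps$-resolved, and let $j\ge k$. Then $T=\g(\widehat Q,\widehat P)$ separates $\rho$ from $R$ at some level $\tau\in\mathcal T$ with error $e^{-c_1j\eps^2}$.
\end{lemma}

\begin{proof}
Put $\gamma=h(\rho)+\eps$. By Lemma \ref{lem:conc} and the triangle inequality,
\[
|T-\g(P_0,\overline P)|\le10\gamma
\]
except with probability $e^{-c_1j\eps^2}$. For a near sample, convexity gives $\g(P_0,\overline P)^2\le h(\rho)^2+4\bs\delta\le\gamma^2$, so $T\le11\gamma$. For a far sample we have $\overline P\preceq\frac12(P_0+P_R)$. Parts (b) and (c) of Lemma \ref{lem:gauge} then give $T\ge h(R)/6-10\gamma>22\gamma$. Since $\eps\le\gamma$ and $22\gamma\le h(R)\le2\sqrt{\bs}$, the set $\mathcal T$ meets $[11\gamma,22\gamma]$.
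\end{proof}

\subsection{Known channel}

\begin{lemma}[Separation by a bounded score]\label{lem:sepknown}
In {\rm(K)}, let $(\rho,R)$ be $\eps$-resolved. There are $f:\mathcal Z\to[-1,1]$ and $a\in\R$ such that, for every $j$, the statistic $T=-\widehat Pf$ separates $\rho$ from $R$ at level $-a$ with error $e^{-c_1j\eps^2}$.
\end{lemma}

\begin{proof}
Let $P$ and $Q$ range over the two convex sets of mixtures in the definition. The expression $2(P-Q)f-(P+Q)f^2$ is affine in $(P,Q)$. It is concave and weak-$*$ upper semicontinuous in $f$ on the unit ball of $L^\infty(\nu)$, which is weak-$*$ compact. Its maximum over $f$ is $\int(dP-dQ)^2/(dP+dQ)\ge H^2(P,Q)\ge\eps^2$. By the minimax theorem, a single $f$ makes the expression at least $\eps^2$ for all $P$ and $Q$. So there is $a\in\R$ with
\[
P(f-f^2/2)\ge a+\eps^2/4,\qquad Q(f+f^2/2)\le a-\eps^2/4\qquad\text{for all }P,Q.
\]
The function $f-f^2/2$ takes values in an interval of length $2$, and $2\delta=\eps^2/8$. Put $x=\overline Pf^2/2+\eps^2/8$. Then $\overline Pf\ge a+x$ for a near sample, and $\overline Pf\le a-x$ for a far sample. By Bernstein's inequality, each error has probability at most
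\[
\exp\Bigl(-\frac{jx^2}{2\overline Pf^2+4x/3}\Bigr)\le e^{-3jx/16}\le e^{-j\eps^2/48}.\qedhere
\]
\end{proof}

\section{Gibbs covers}

Let $(V_{\rm col},V_{\rm row})$ be either $(V_1,V_2)$ or $(V_2,V_1)$. A \emph{candidate} is a $k$-subset of a cell of $V_{\rm col}$. There are at most $J(47/\varphi)^k\le(47/\varphi)^m$ candidates. Given a statistic $T$ and a level $\tau$, we say that a row $w\in V_{\rm row}$ \emph{accepts} the candidate $U$ if $T((Z_{u,w})_{u\in U})\le\tau$. Let $\mathcal A(U)$ be the set of rows that accept $U$.

\begin{defi}[Gibbs cover]
Put $\lambda=150/\varphi$, $N=\lceil9/\varphi\rceil$ and $F_1=V_{\rm row}$. For $i=1,\dots,N$, sample a candidate $U_i$ with probability proportional to $\lambda^{|\mathcal A(U_i)\cap F_i|}$, and set
\[
W_i=\mathcal A(U_i)\cap F_i,\qquad F_{i+1}=F_i\setminus W_i .
\]
The sets $W_i$ with more than $2m$ elements are returned. We call them \emph{groups}.
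\end{defi}

\begin{prop}[Every vertex has a nearly pure group nearby]\label{prop:cover}
Fix latent points for which $\Eocc$ holds. Suppose that, on samples of size $k$, the statistic $T$ separates $2r$ from $R_1$ at level $\tau$ with error $q$. Then the following holds with probability at least $1-2n^{-4}$. For every $v\in\bfV$ there is a group in which all but at most $\delta m$ members are within distance $2R_1+r$ of $v$.
\end{prop}

Say that a row $w$ is \emph{far} from $U$ if at least half of the vertices of $U$ are at distance $R_1$ or more from $w$. Call $w$ \emph{stray} if, for some $i$, it belongs to $W_i$ and is far from $U_i$. The point of the next bound is that it does not involve the number of candidates.

\begin{lemma}[Stray rows]\label{lem:stray}
Under the hypotheses of Proposition \ref{prop:cover}, every $S\subseteq V_{\rm row}$ satisfies
\[
\Prob(\text{all rows of }S\text{ are stray})\le(\lambda Nq)^{|S|}.
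\]
\end{lemma}

\begin{proof}
First fix all entries. Let $\pi$ be the law of $(U_1,\dots,U_N)$, and let $\pi_S$ be its law when the procedure starts from $V_{\rm row}\setminus S$. Along any given sequence of candidates, the second procedure has $F_i\setminus S$ in place of $F_i$. Since $\lambda\ge1$, each of its normalizing constants is at most the corresponding one for $\pi$. The weight it gives to $U_i$ is smaller by the factor $\lambda^{|W_i\cap S|}$. The sets $W_i$ are disjoint, so
\begin{equation}\label{eq:compare}
\pi(U_1,\dots,U_N)\le\lambda^{|S|}\,\pi_S(U_1,\dots,U_N).
\end{equation}

Let $\mathcal E$ be the set of sequences such that each $w\in S$ accepts some $U_i$ from which it is far. By \eqref{eq:compare}, the probability in the lemma is at most $\E\,\pi(\mathcal E)\le\lambda^{|S|}\,\E\,\pi_S(\mathcal E)$. The law $\pi_S$ does not depend on the entries in the rows of $S$, and different rows have independent entries. By (far), a fixed sequence belongs to $\mathcal E$ with probability at most $(Nq)^{|S|}$. Hence $\E\,\pi_S(\mathcal E)\le(Nq)^{|S|}$.
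\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cover}]
We first establish three events.

\step{There are fewer than $\delta m$ stray rows}
Let $j=\lceil\delta m\rceil$, so $j\ge\log n$. Recall that $|V_{\rm row}|\le17m/\varphi$ and $N\le10/\varphi$. By Lemma \ref{lem:stray}, the probability of having at least $j$ stray rows is at most
\[
\binom{|V_{\rm row}|}{j}(\lambda Nq)^j\le\Bigl(\frac{17e\cdot1500\,q}{\delta\varphi^3}\Bigr)^j\le e^{-4j}\le n^{-4}.
\]

\step{Every ball contains a popular candidate}
Fix $v$. By $\Eocc$ and pigeonhole, some candidate $U^v$, determined by the latent points, lies in $B(X_v,r)$. This ball also contains $8m$ rows. By (near), these accept $U^v$ independently, each with probability at least $3/4$. By Hoeffding's inequality, at least $4m$ of them accept, except with probability $e^{-m}$. We require this for all $v$.

\step{Every round is nearly greedy}
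Let $a_i=\max_U|\mathcal A(U)\cap F_i|$. Given the entries and the earlier rounds,
\[
\Prob(|W_i|\le a_i-m)\le(47/\varphi)^m\lambda^{-m}\le3^{-m}.
\]
We require $|W_i|>a_i-m$ for all $i$.

\step{Conclusion}
The total failure probability is at most $n^{-4}+ne^{-m}+N3^{-m}\le2n^{-4}$. Suppose all three events hold. A round with $a_i\ge3m$ returns a group. Since $2mN>|V_{\rm row}|$, there is a first round $i_*\le N$ with $a_{i_*}<3m$, and all earlier rounds return groups.

Fix $v$. Of the $4m$ rows in $B(X_v,r)$ that accept $U^v$, fewer than $3m$ remain in $F_{i_*}$. So more than $m$ of them belong to groups, and one of these, say $w_0\in W_i$, is not stray. Every member of $W_i$ that is not stray is within distance $R_1$ of more than half of $U_i$. Any two such members are therefore within $2R_1$ of each other. Comparing with $w_0$, all of them are within $2R_1+r$ of $v$.
\end{proof}

\section{From groups to a partition}\label{sec:main}

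Running times count arithmetic operations, random draws and reads of entries at unit cost.

\begin{theor}[Cluster extraction]\label{thm:main}
Suppose that Assumptions \ref{as:mass} and \ref{as:channel} and condition \eqref{eq:eps} hold. Suppose that the pairs
\[
(2r,R_1)\qquad\text{and}\qquad(3R_1,R_2)
\]
are $\eps$-resolved. There is a randomized algorithm that, with probability at least $1-n^{-3}$, outputs a partition of $\bfV$ in which every part has diameter at most $6R_2$ and contains at least $\varphi n/4$ vertices of $V_3$. It reads no entry inside $V_3$, and it runs in time
\[
\exp\Bigl(\frac{C}{\eps^2}\log\frac e\varphi\,\log\frac{16\bs}{\varphi\eps^2}\Bigr)\log^2n+\Bigl(\frac e{\varphi\eps}\Bigr)^Cn\log n .
\]
In {\rm(R)} its only parameters are $\varphi$ and $\eps$, and it uses only the relative order of the observed entries. In {\rm(M)} it also uses $\sfs$ and $\sigma$. In {\rm(K)} it uses the scores and levels of Lemma \ref{lem:sepknown} for the two pairs, with scores evaluated at unit cost.
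\end{theor}

\begin{proof}
The algorithm has four stages.
\begin{enumerate}
\item In (R) and (M), compute $\widehat Q$ as in Lemma \ref{lem:ref}. Let $T_1$ and $T_2$ be the statistic $\g(\widehat Q,\widehat P)$ on $k$ and $m$ entries, respectively. In (K), let $T_1$ and $T_2$ be given by Lemma \ref{lem:sepknown} for the two pairs, and let $\mathcal T$ consist of the level of $T_1$.
\item For each $\tau\in\mathcal T$ and each of the two choices of $(V_{\rm col},V_{\rm row})$, run the Gibbs cover with $T_1$ and $\tau$. Pool all the groups. There are at most $2LN\le2n$ of them.
\item For each group $W$ and each vertex $v$ outside the column block of $W$, let $W^v$ consist of the first $m$ elements of $W\setminus\{v\}$. Put $T(v,W)=T_2((Z_{v,w})_{w\in W^v})$. For $v$ in the column block, put $T(v,W)=\infty$. Let
\[
S_W(\tau)=\{v\in\bfV:T(v,W)\le\tau\},
\]
and call this set \emph{large} if it has at least $\varphi n/4$ vertices in $V_3$. Let $\widehat\tau$ be the least real $\tau$ for which the large sets $S_W(\tau)$ cover $\bfV$. If there is none, report failure.
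\item Choose a maximal pairwise disjoint family among the large sets $S_W(\widehat\tau)$. Every remaining vertex lies in a large set that meets a chosen set. Add the vertex to that chosen set, and output the resulting partition.
\end{enumerate}

\step{Conditioning}
Condition on the latent points and on the entries inside $V_0$. Assume $\Eocc$ and, in (R) and (M), assume \eqref{eq:ref}. We apply Lemma \ref{lem:sepgauge} or \ref{lem:sepknown} together with \eqref{eq:sizes}. The statistic $T_1$ separates $2r$ from $R_1$ with error $q$ at some level $\tau_1\in\mathcal T$. The statistic $T_2$ separates $3R_1$ from $R_2$ with error $n^{-7}$ at some level $\tau_2$.

Next condition on the entries between $V_1$ and $V_2$ and on the random choices of stage 2. Assume the conclusion of Proposition \ref{prop:cover} for both runs at level $\tau_1$.

Each entry read in stage 3 joins a row block to a vertex outside the corresponding column block. We have conditioned on none of these entries. So, except with probability $2n^2\cdot n^{-7}$, every near sample in stage 3 has $T(v,W)\le\tau_2$ and every far sample has $T(v,W)>\tau_2$. Assume this as well. The total failure probability is at most $2n^{-8}+4n^{-4}+2n^{-5}\le n^{-3}$.

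\step{The level $\widehat\tau$ exists and is at most $\tau_2$}
Fix $v$, and take a run at level $\tau_1$ whose column block does not contain $v$. Let $W$ be the group that Proposition \ref{prop:cover} provides for $v$. Let $u$ be any vertex of $B(X_v,r)$ outside the column block. All but $\delta m$ members of $W$ are within $2R_1+2r\le3R_1$ of $u$. So the sample defining $T(u,W)$ is near, and $u\in S_W(\tau_2)$. Thus $S_W(\tau_2)$ contains $v$, and it is large by $\Eocc$.

\step{Diameters}
Let $W$ be any group, from any run, and let $W^\circ$ consist of its first $m$ elements. If $v\in S_W(\widehat\tau)$, then $T(v,W)\le\tau_2$, so the sample is not far. That is, more than $m/2$ members of $W^v$ are within $R_2$ of $v$. The same is true of $W^\circ$, because $W^\circ$ either equals $W^v$ or is obtained from it by replacing one element with $v$ itself. Any two vertices of $S_W(\widehat\tau)$ are therefore within $R_2$ of a common member of $W^\circ$. So $S_W(\widehat\tau)$ has diameter at most $2R_2$. A vertex added in stage 4 is within $2R_2$ of its chosen set, so each part has diameter at most $6R_2$. Each part contains a large set.

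\step{Running time}
In (R), the value $\g(\widehat Q,\widehat P)$ depends only on the masses of the ordered atoms of $\widehat Q$ and on the $\widehat P$-masses of the intervals that they cut out. Indeed, once $\xi$ is fixed at these atoms, its smallest monotone extension is best. This proves the claim about ranks. What remains is a separable concave maximization under a chain constraint, which the pool-adjacent-violators algorithm solves in polynomial time \cite{BCU}. Hence in all three settings a statistic of $j$ entries costs at most $jk^C$.

Stages 1 and 2 take time at most $J^2(47/\varphi)^{2k}(k/\varphi)^C$, which is bounded by the first term in the theorem. Stage 3 evaluates at most $2LNn$ statistics of $m$ entries. If $\tau_W$ is the least level at which $S_W$ is large, then $\widehat\tau=\max_v\min_W\max\{\tau_W,T(v,W)\}$. So stages 3 and 4 are bounded by the second term.
\end{proof}

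In the next two corollaries we choose $\eps$ and verify \eqref{eq:eps}. The first, together with Lemma \ref{lem:gauge}(d), gives Theorem \ref{thm:intro}.

\begin{cor}[Extraction under the growth condition]\label{cor:growth}
In {\rm(R)} or {\rm(M)}, suppose that Assumption \ref{as:mass} and \eqref{eq:growth} hold, that $6\kappa^{17}r\le r_0$, and that $n\varphi h(r)^2\ge C_0\log n$. Then Theorem \ref{thm:main} applies with $\eps^2=C_0\log n/(n\varphi)$, and the parts have diameter at most $36\kappa^{17}r$.
\end{cor}

\begin{proof}
Take $R_1=2\kappa^9r$ and $R_2=3\kappa^8R_1$. Since $\eps\le h(r)$, we have $h(R_1)\ge512h(2r)\ge200(h(2r)+\eps)$. In particular $\eps\le h(R_1)/200\le\sqrt{\bs}$. Likewise $h(R_2)\ge256h(3R_1)\ge200(h(3R_1)+\eps)$.
\end{proof}

\begin{cor}[The bi-Lipschitz case]\label{cor:HJM}
In {\rm(M)}, suppose that Assumption \ref{as:mass} holds and that $\ell_\rmp t\le\rmp(0)-\rmp(t)\le L_\rmp t$ on $[0,r_\rmp]$. Let $r\le c\min\{1,r_\rmp\}$ and $\sfs n\varphi r^2\ge C_0\log n$. With probability at least $1-n^{-3}$, the algorithm outputs in time \eqref{eq:timeHJM} a partition into parts of size at least $\varphi n/4$ and diameter at most $C'r$, and an estimate of $\rmp(0)$ with error at most $C'r$. Here $c$ and $C'$ depend only on $\ell_\rmp$, $L_\rmp$ and $\sigma$.
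\end{cor}

\begin{proof}
Take $\eps=\sqrt\sfs\,r$, $R_1=200(2L_\rmp+\sigma)r/\ell_\rmp$ and $R_2=200(3L_\rmp R_1+\sigma r)/\ell_\rmp$. For small $c$ we have $R_2\le r_\rmp$, and both pairs are $\eps$-resolved. By \eqref{eq:ref}, the number $\widehat Qz/\sfs$ is within $9(2L_\rmp+\sigma)r$ of $\rmp(0)$.
\end{proof}

The model of \cite{HJM} satisfies (M) once the channel is held constant beyond $\max\{\operatorname{diam}M,r_\rmp\}$, which does not affect the data. So Corollary \ref{cor:HJM} implies \cite[Theorem 9.4]{HJM}.

\begin{rem}[Multiplicative noise]
Setting (K) can apply when \eqref{eq:growth} fails. Let $Z=te^\xi$ with $\xi$ standard Gaussian, so that $H(P_0,P_t)=\sqrt2$ for all $t>0$. The event $\{Z>10\rho\}$ shows that every pair $(\rho,100\rho)$ is $\eps$-resolved for a universal $\eps$. Clusters of diameter $O(r)$ can therefore be extracted as soon as $n\varphi\ge C\log n$.
\end{rem}

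\appendix

\section{Lower bounds}

We use three standard facts. Total variation is at most $H$. The quantity $H^2$ is subadditive over products. Finally, the Bayes error between two equally likely hypotheses is at least a quarter of their squared affinity, where the affinity $1-H^2/2$ is multiplicative over products. So if two product laws differ in at most $j$ factors, each with squared Hellinger distance $x\le1$, then
\begin{equation}\label{eq:bayes}
\text{Bayes error}\ \ge\ \tfrac14(1-x/2)^{2j}\ \ge\ \tfrac14e^{-2jx}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $K=\lfloor1/(2\varphi)\rfloor\ge1/(4\varphi)$, and let $\mu$ be uniform on $2K$ points. Each point has mass in $[\varphi,2\varphi]$. It carries fewer than $2$ vertices with probability at most $(1+2n\varphi)e^{-(n-1)\varphi}$, and more than $8n\varphi$ vertices with probability at most $(e/4)^{8n\varphi}$. Since $n\varphi\ge2\log n$, with probability $1-o(1)$ every point carries between $2$ and $8n\varphi$ vertices. In both parts, the hypothesis forces the relevant value of $H^2$ to be at most $1$.

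\step{Part (a)}
Put all points at mutual distance $r$, and write $x=H^2(P_0,P_r)$. Fix a set $S$ of $\lfloor n^{1/3}\rfloor$ vertices. We claim that no rule that sees all entries and $(X_v)_{v\notin S}$ can find $(X_v)_{v\in S}$ with probability more than $o(1)$.

Modify the model by drawing every entry inside $S$ from $P_r$. The expected number of pairs in $S$ at distance $0$ is at most $|S|^2\varphi$. So the joint law of points and entries changes by at most $(|S|^2\varphi x)^{1/2}=o(1)$ in total variation.

In the modified model, condition on $(X_v)_{v\notin S}$, with at most $8n\varphi$ of these vertices at each point. The problems of finding $X_v$, for $v\in S$, are then independent. Split the points into $K$ pairs, and reveal the pair that contains each $X_v$. The two remaining hypotheses for $v$ differ in at most $16n\varphi$ entries. By \eqref{eq:bayes}, the error probability for $v$ is at least $\frac14e^{-32n\varphi x}\ge\frac14n^{-1/6}$. All answers are correct with probability at most $\exp(-|S|n^{-1/6}/4)=o(1)$. This proves the claim.

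Now let an algorithm name a vertex $\psi(v)\ne v$ for each $v$. Choose $S$ uniformly at random, independently of everything else. Then $\psi(S)$ meets $S$ with probability at most $|S|^2/n=o(1)$. If it does not, and if the algorithm succeeds, then the rule $v\mapsto X_{\psi(v)}$ finds $(X_v)_{v\in S}$. So the algorithm succeeds with probability $o(1)$.

If every point carries at least two vertices, an estimator with error less than $r/2$ gives a successful $\psi$, namely $\psi(v)=\arg\min_{u\ne v}\widehat d(u,v)$. This proves the second statement of (a).

\step{Part (b)}
Split the points into two halves of size $K$. Distinct points in the same half are at distance $r$. Point $i$ of the first half and point $j$ of the second are at distance $t+r\beta_{ij}$, where the $\beta_{ij}$ are independent fair bits. Since $t\ge r$, this is a metric.

Reveal which point carries each vertex, and assume the bounds on the counts stated above. The bits govern disjoint sets of at most $64(n\varphi)^2$ entries each. By \eqref{eq:bayes}, each bit has Bayes error at least $\frac14\varphi^{128/200}\ge\varphi/4$. So all $K^2$ bits are found with probability at most $e^{-K^2\varphi/4}\le e^{-1/32}$. An estimator with error less than $r/2$ finds them all. Averaged over the bits, its failure probability is at least $1-e^{-1/32}-o(1)\ge1/40$, and so the same bound holds for some choice of the bits.

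In both constructions every ball has mass at least $\varphi$, and every ball of radius greater than $r$ has mass at least $1/2$. This gives the last assertion of the theorem.
\end{proof}

The next example shows that the second resolved pair in Theorem \ref{thm:main} cannot be omitted.

\begin{prop}[One resolved pair is not enough]\label{prop:onegap}
Let $P_t$ be Bernoulli$(2/3)$ for $t\le2r$ and Bernoulli$(1/3)$ for $t>2r$. Let $D>0$ be arbitrary, and suppose $n\varphi^2\to0$. There is a finite space satisfying Assumption \ref{as:mass} on which any algorithm fails, with probability at least $1/(2e)-o(1)$, to name for each vertex another vertex at distance less than $D$.
\end{prop}

Here $(2r,3r)$ is $\eps$-resolved for a constant $\eps$. With $\varphi=n^{-2/3}$, both \eqref{eq:eps} and condition \eqref{eq:new} at scale $3r$ hold with a polynomial margin.

\begin{proof}
We build a weighted tree. Join two hubs by an edge of length $D$. Attach $K=\lfloor1/(4\varphi)\rfloor$ \emph{sites} to each hub by edges of length $r$, and attach one \emph{leaf} to each site by an edge of length $r/2$. Let $M$ consist of the sites and leaves. The sites share mass $1-1/n$ equally, and the leaves share mass $1/n$ equally. Every $r$-ball contains a site, and so has mass at least $\varphi$.

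With probability $1/e+o(1)$, exactly one vertex $v$ lies at a leaf. Reveal $v$, and reveal for every other vertex the side of the tree on which it lies. The law of the entries not involving $v$ depends only on these sides. The entries at $v$ are independent Bernoulli variables, with mean $1/3+1/(3K)$ towards its own side and $1/3$ towards the other side. The two hypotheses on the side of $v$ thus have squared Hellinger distance $O(n/K^2)=o(1)$. Naming a vertex at distance less than $D$ from $v$ would identify that side.
\end{proof}

\section{From the partition to distances}

The entries inside $V_3$ are still unused, and at least $(\varphi n/4)^2$ of them join any two parts. So the distance between two parts can be read off with far more precision than the tests above required.

\begin{prop}[Distance recovery]\label{prop:dist}
Assume the hypotheses of Theorem \ref{thm:main} in {\rm(R)} or {\rm(M)}. Suppose that the channel is known and that $\operatorname{diam}M\le1$. For a universal constant $C_3$, put
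\[
\eta=\frac{C_3\sqrt{\log n}}{n\varphi},\qquad\omega=\sup\{u-t:\ 0\le t\le u\le1,\ \g(P_t,P_u)\le2\eta\}.
\]
With probability at least $1-2n^{-3}$, all distances can be estimated with error at most $12R_2+\omega$.
\end{prop}

\begin{proof}
Condition on the latent points and on a successful run of the algorithm. For two distinct parts, consider the sample of entries inside $V_3$ that join them. Its size is $j\ge(\varphi n/4)^2$, so $j\eta^2\ge C_3^2\log n/16$. Take $C_3$ large in terms of $C_1$ and $c_1$. We may assume $C_0\ge C_3$, and then $4/n\le\eta\le\eps$. By Lemma \ref{lem:conc} and a union bound, $\Gs(\widehat P,\overline P)\le\eta$ for all pairs of parts, except with probability $n^{-3}$.

Estimate distances inside a part by $0$. Estimate all distances between two distinct parts by
\[
\widehat t=\sup\{t\in[0,1]:\g(\widehat P,P_t)\le\eta\}.
\]
Let $t_0$ and $t_1$ be the least and greatest distances between these parts. Then $t_1-t_0\le12R_2$ and $P_{t_1}\preceq\overline P\preceq P_{t_0}$. Since $\g(\widehat P,P_{t_0})\le\eta$, we have $\widehat t\ge t_0$. If $t\ge t_1$ belongs to the set defining $\widehat t$, then
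\[
\g(P_{t_1},P_t)\le\g(P_{t_1},\overline P)+\g(\overline P,\widehat P)+\g(\widehat P,P_t)\le2\eta .
\]
Hence $\widehat t\le t_1+\omega$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
Constants in this proof may depend on $d$ and on the channel. By Lemma \ref{lem:gauge}(d), $h(t)\asymp t^{a/2}$ near zero, so \eqref{eq:growth} holds. Take $r=Cr_n$ with $C$ large, and $\varphi=r^d/2$. Then Corollary \ref{cor:growth} applies, and $R_2\lesssim r$. Also $\eta^2\lesssim\log n/(n^2r^{2d})\lesssim r^b$. Since $\g(P_t,P_u)$ is nondecreasing in $u$, this gives $\omega\lesssim r$. The upper bound now follows from Proposition \ref{prop:dist}.

For the lower bound, take $r=cr_n$ with $c$ small, and $\varphi=r^d/2$. For large $n$ we have $n\varphi\ge2\log n$ and $\log(1/\varphi)\gtrsim\log n$. If the first term of $r_n$ is the larger one, apply Theorem \ref{thm:lower}(a). Otherwise apply Theorem \ref{thm:lower}(b) with $t=t(r)$.
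\end{proof}

\begin{rem}[Heavy tails]\label{rem:cauchy}
The proof uses MLR only to obtain $\g(P_t,P_u)\asymp H(P_t,P_u)$ for $0\le t\le u\le1$. This also holds when the distance is observed with any additive noise of finite Fisher information, such as Cauchy noise. In that case $H(P_t,P_u)\lesssim u-t$, and some upper half-line $I$ has $x:=P_t(I)-P_u(I)\gtrsim u-t$. The test function $\xi=\frac x2\mathbf 1_I$ gives $\g(P_t,P_u)\ge x/2$.
\end{rem}

\section{Auxiliary probability proofs}\label{app:prob}

We use Talagrand's inequality in the following form \cite{Massart}. Let $Z_1,\dots,Z_j$ be independent, not necessarily identically distributed. Let $Y=\sup_f|(\widehat P-\overline P)f|$, where $f$ ranges over a countable class with $|f|\le1$ and $\overline Pf^2\le\eta^2$. Then for every $x>0$,
\begin{equation}\label{eq:tal}
\Prob\Bigl(Y>2\E Y+C\eta\sqrt{x/j}+Cx/j\Bigr)\le e^{-x}.
\end{equation}
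A bounded monotone function is a pointwise limit of monotone step functions with rational jump points and values. So the suprema below can be taken over countable classes.

\begin{proof}[Proof of Lemma \ref{lem:conc}]
In (M) we have $\E|Z_i/\sigma|^l\le\sfs\,C^l\,l!$ for all integers $l\ge2$. The moment form of Bernstein's inequality gives
\[
\Prob\bigl(|\widehat Pz-\overline Pz|>\sigma x\bigr)\le2\exp\bigl(-cjx^2/(\sfs+x)\bigr).
\]
Take $x=\eta\sqrt\sfs\le\sfs$. The factor $2$ is absorbed because $j\eta^2\ge C_1$.

Now consider (R), and write $P=\overline P$.

\step{Half-lines}
Let $Y_l$ be the supremum of $|\widehat P(I)-P(I)|$ over the upper half-lines $I\subseteq\R$, including $\R$ itself, with $P(I)\le2^{-l}$. These sets are nested, so their union $I_l$ also has $P(I_l)\le2^{-l}$. Symmetrize with independent random signs $\varsigma_i$. Given the sample, the sums $\sum_i\varsigma_i\mathbf 1_I(Z_i)$ are partial sums of a simple random walk with $\#\{i:Z_i\in I_l\}$ steps. Doob's inequality gives
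\[
\E Y_l^2\le\frac{4}{j^2}\,\E\sup_I\Bigl|\sum_i\varsigma_i\mathbf 1_I(Z_i)\Bigr|^2\le\frac{16\cdot2^{-l}}{j}.
\]

\step{Monotone functions of small norm}
Let $Y$ be the supremum of $|(\widehat P-P)f|$ over nondecreasing $f:\R\to[0,1]$ with $Pf^2\le\eta^2$. Put $l_*=\lceil\log_2\eta^{-2}\rceil$. For such an $f$ and $0\le l<l_*$, let $a_l$ be the length of the set of $y\in[0,1]$ with $2^{-l-1}<P(f>y)\le2^{-l}$. The layer-cake formula gives
\[
|(\widehat P-P)f|\le\sum_{l<l_*}a_lY_l+Y_{l_*},\qquad
\eta^2\ge\int_0^12y\,P(f>y)\,dy\ge\sum_{l<l_*}2^{-l-1}a_l^2 .
\]
By Cauchy--Schwarz, $Y\le\sqrt2\,\eta\,(\sum_{l<l_*}2^lY_l^2)^{1/2}+Y_{l_*}$. If $C_1$ is large, it follows that
\[
\E Y\le\eta\sqrt{32l_*/j}+4\eta/\sqrt j\le\eta^2/16 .
\]
By \eqref{eq:tal}, we have $Y\le\eta^2/4$ except with probability $e^{-cj\eta^2}$.

\step{All monotone functions}
Suppose $Y\le\eta^2/4$. Then every nondecreasing $f:\R\to[0,1]$ satisfies
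\[
2|(\widehat P-P)f|\le Pf^2+\eta^2/2 .
\]
This is immediate if $Pf^2\le\eta^2$, and otherwise it follows by applying the bound on $Y$ to $\eta f/\sqrt{Pf^2}$. By symmetry, the same inequality holds for all non-increasing $f:\R\to[0,1]$, except with probability $e^{-cj\eta^2}$. Splitting $f\in\mathcal F$ into its positive and negative parts gives $2|(\widehat P-P)f|\le Pf^2+\eta^2$. Now \eqref{eq:quad} shows that both $\g(\widehat P,P)$ and $\g(P,\widehat P)$ are at most $\eta$. The failure probability is at most $2e^{-cj\eta^2}\le e^{-c_1j\eta^2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:occ}]
Given $X_v$, the number of vertices of $V_i$ in $B(X_v,r)$ stochastically dominates a binomial variable with parameters $|V_i|$ and $\varphi$. Its mean is at least $16m$ for $i=1,2$, and at least $3\varphi n/4\ge16m$ for $i=3$. By Chernoff's inequality, it falls below half of its mean with probability at most $e^{-2m}$. A union bound gives $\Prob(\Eocc^c)\le3ne^{-2m}\le n^{-8}$.
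\end{proof}

\end{document}
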